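\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\bbeta{\boldsymbol{\beta}}
\def\bmu{\boldsymbol{\mu}}
\def\bxi{\boldsymbol{\xi}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bz{\mathbf{z}}
\def\bt{\mathbf{t}}
\def\bq{\mathbf{q}}
\def\bb{\mathbf{b}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\be{\mathbf{e}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\def\bG{\mathbf{G}}
\def\bS{\mathbf{S}}
\def\bzero{\mathbf{0}}
\def\cD{\mathcal{D}}
\def\cW{\mathcal{W}}
\def\cJ{\mathcal{J}}
\def\cI{\mathcal{I}}
\def\cV{\mathcal{V}}
\def\cU{\mathcal{U}}
\def\cN{\mathcal{N}}
\def\inlaw{\stackrel{\mathcal{L}}{\longrightarrow}}

\title{A short proof of the oracle property for longitudinal survey data}
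\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle property of the penalized survey-weighted quadratic inference estimator of Dumitrescu, Qian and Rao. An algebraic identity leads to one formula for the increments of the criterion. Existence, sparsity and asymptotic normality then follow, for a general penalty, from three substitutions in that formula, and the Hessian of the criterion is never used. We state explicitly three uniformity conditions on which the original argument tacitly relies, and we correct the limiting covariance matrix. Counterexamples show that the printed statements fail without these amendments.
\end{abstract}

\noindent {\em AMS classification}: Primary 62D05; secondary 62F12, 62J07.

\noindent {\em Keywords}: Joint model-design inference; longitudinal data; oracle property; quadratic inference functions; SCAD; sparsity.

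\section{Introduction}

Longitudinal surveys record many potential covariates on units which are selected with unequal probabilities and observed repeatedly. A method for choosing among these covariates has to allow for both the design and the unknown correlation within units. The usual theoretical guarantee is the oracle property of Fan and Li \cite{fan-li01}: the penalized criterion has a $\sqrt n$-consistent local minimizer, which sets the null coefficients to zero and estimates the others as if the submodel were known.

The quadratic inference function (QIF) of \cite{qu-lindsay-li00} accounts for the correlation without estimating it, and a penalized version was studied in \cite{cho-qu13}. For survey data, Dumitrescu, Qian and Rao \cite{dqr} penalized the survey-weighted QIF. Their main result is its oracle property, stated in three parts (their Theorems 4--6). The proof follows \cite{fan-li01}. The gradient and the Hessian of the QIF are computed and approximated, and a separate Taylor expansion is made for each part. As the weight matrix depends on the parameter, the Hessian has six terms and involves second derivatives of both the score and the weight matrix.

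Related arguments are available outside the survey setting. A local quadratic approximation of the QIF was derived in \cite{pilla-loader05}, again from the Hessian. The method of \cite{pakes-pollard89} avoids second derivatives by linearizing the score inside the quadratic form. However, an approximation with error $o_P(1)$ can neither detect exact zeros nor locate an arbitrary local minimizer. In \cite{kinoshita-yoshida19}, exact zeros are obtained from a separate H\"older condition on increments, which is verified using three derivatives, and the limit law comes from weak convergence of random fields. In \cite{johnson-lin-zeng08}, which treats penalized estimating equations, local linearity of the estimating function is an assumption.

We factor the difference between two values of the QIF as one factors a difference of squares. The result is a quadratic approximation whose error is small {\em relative to the distance between the two points} (Lemma \ref{increment}). This one estimate replaces the derivative formulas and all three expansions, since each part of the oracle property corresponds to a choice of the two points. The algebra is elementary and we claim no novelty for it. The linearization of the score is as in \cite{pakes-pollard89}, and the local parameter is as in \cite{knight-fu00}. Comparing the centre of a ball with its boundary, and letting the slope of the penalty dominate near zero, are ideas of \cite{fan-li01}. Our contribution is the reduction of the whole proof to the lemma.

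The statements of \cite{dqr} cannot be proved verbatim, because they are false as printed. Three regularity properties, of the weight matrix and of the penalty, are used there uniformly in $n$ without being assumed in that form, and the covariance matrix is misidentified in the last step of the proof. We prove all three parts with the uniformity made explicit and the covariance corrected. For the SCAD penalty with bounded covariates, which is the setting of the simulations in \cite{dqr}, the uniformity is automatic and no hypothesis is added.

Section \ref{framework} fixes the notation and Section \ref{qif} contains the increment formula. The oracle property is proved in Section \ref{penalized}. The counterexamples in Section \ref{examples} justify the amendments and play no part in the proof.

\section{The model: setting and notation}
\label{framework}

We use the framework of \cite{dqr}. Unit $i$ of a population of size $N$ has a response $\by_i=(y_{i1},\ldots,y_{im})^T$ and non-random covariates $\bx_{ij}\in\mathbb{R}^d$. The units are independent, with
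$${\rm E}_{\bbeta}(y_{ij})=\mu(\bx_{ij}^T\bbeta),\qquad {\rm Var}_{\bbeta}(y_{ij})=\phi\,\mu'(\bx_{ij}^T\bbeta),\qquad \bbeta\in\Omega,$$
where $\phi>0$, $\mu'>0$ and $\mu$ has two continuous derivatives (three are required in \cite{dqr}). Write $\bmu_i(\bbeta)$ for the vector of means and $\mathbf{A}_i(\bbeta)$ for the diagonal matrix of variances of unit $i$. The true value $\bbeta_0$ is the centre of an open ball $\cU_\delta\subset\Omega$ of radius $\delta$. Subscripts 1 and 2 on a $d$-dimensional vector indicate its first $d_1$ and its last $d-d_1$ coordinates. All entries of $\bbeta_{10}$ are non-zero, while $\bbeta_{20}=\bzero$.

A sample $s$ of size $n$ is drawn with inclusion probabilities $\pi_i$, and $w_i=\pi_i^{-1}$. Throughout, $P$ is the joint model-design probability of \cite{rubin-schiopu05} at $\bbeta_0$. Norms are Euclidean or operator norms, and $\be_k$ is the $k$-th coordinate vector.

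An estimate holds {\em locally uniformly} if, for each fixed $r>0$, it is uniform over arguments of norm at most $r$. It then remains valid for a random radius $R_n=O_P(1)$, because $\limsup_n P(R_n>r)\to0$ as $r\to\infty$. In particular, it may be evaluated at random arguments of order $O_P(1)$.

\section{Increments of the survey-weighted quadratic inference function}
\label{qif}

Given $m\times m$ basis matrices $\mathbf{M}_1,\ldots,\mathbf{M}_L$, let $\bq_i(\bbeta)\in\mathbb{R}^{Ld}$ consist of the blocks
$$\left[\frac{\partial\bmu_i(\bbeta)}{\partial\bbeta^T}\right]^T\mathbf{A}_i(\bbeta)^{-1/2}\mathbf{M}_l\mathbf{A}_i(\bbeta)^{-1/2}[\by_i-\bmu_i(\bbeta)],\qquad l=1,\ldots,L,$$
and put
$$\bq_n(\bbeta)=\frac1N\sum_{i\in s}w_i\bq_i(\bbeta),\qquad \bC_n(\bbeta)=\frac1N\sum_{i\in s}w_i\bq_i(\bbeta)\bq_i(\bbeta)^T.$$
As in \cite{dqr}, $\bC_n$ is almost surely invertible on $\Omega$, and the survey-weighted QIF is
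$$Q_n(\bbeta)=n\,\bq_n(\bbeta)^T\bC_n(\bbeta)^{-1}\bq_n(\bbeta).$$
Let $\cD_n=\partial\bq_n/\partial\bbeta^T$ and $\bG_n^{(k)}=\partial\bC_n/\partial\beta_k$. The next four conditions are hypotheses of Theorems 4--6 of \cite{dqr}. The matrices $\cW_0(\bbeta)$ and $\cD_0(\bbeta)$ are non-random, and we omit the argument when it is $\bbeta_0$.

\medskip

$(Q)$ $\sqrt n\,\bq_n(\bbeta_0)\inlaw\cN(\bzero,\bSigma_0)$.

$(S_1)$ $\sup_{\bbeta\in\cU_\delta}\|\bC_n(\bbeta)^{-1}-\cW_0(\bbeta)\|=o_P(1)$, with $\cW_0(\bbeta)$ positive definite.

$(S_2)$ $\sup_{\bbeta\in\cU_\delta}\|\cD_n(\bbeta)-\cD_0(\bbeta)\|=o_P(1)$.

$(S_3)$ $\cJ_0=\cD_0^T\cW_0\cD_0$ is non-singular.

\medskip

\noindent The term containing $\bG_n^{(k)}$ is discarded in equation (8) of \cite{dqr}, which calls for a bound on this matrix. We use the following one, which is discussed in Remark \ref{on-S4}.

\medskip

$(S_4)$ $\bG_n^{(k)}(\bbeta_0+n^{-1/2}\bu)=o_P(\sqrt n)$ locally uniformly in $\bu$, for $k=1,\ldots,d$.

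\medskip

\noindent Finally, set
$$H_n(\bu)=Q_n(\bbeta_0+n^{-1/2}\bu),\qquad \bxi_n=2\cD_0^T\cW_0\sqrt n\,\bq_n(\bbeta_0).$$

\begin{lemma}
\label{increment}
Under $(Q)$, $(S_1)$ and $(S_2)$,
\begin{equation}
H_n(\bv)-H_n(\bu)=[\bxi_n+\cJ_0(\bu+\bv)]^T(\bv-\bu)+\varepsilon_n(\bu,\bv), \label{main}
\end{equation}
where $\varepsilon_n(\bu,\bv)=o_P(1)$ locally uniformly. If $(S_4)$ also holds, then $\varepsilon_n(\bu,\bv)=o_P(1)\|\bv-\bu\|$ locally uniformly.
\end{lemma}

{\bf Proof.} Let $\bz_u$ and $\bC_u$ be the values of $\sqrt n\,\bq_n$ and $\bC_n$ at $\bbeta_0+n^{-1/2}\bu$, and let $\bt_u=\bC_u^{-1}\bz_u$, so that $H_n(\bu)=\bt_u^T\bz_u$. Since $\bt_u^T(\bC_v-\bC_u)\bt_v=\bt_u^T\bz_v-\bt_v^T\bz_u$, we have exactly
\begin{equation}
H_n(\bv)-H_n(\bu)=(\bt_u+\bt_v)^T(\bz_v-\bz_u)-\bt_u^T(\bC_v-\bC_u)\bt_v. \label{identity}
\end{equation}
The functions $\cW_0(\cdot)$ and $\cD_0(\cdot)$ are continuous, because $(S_1)$ and $(S_2)$ approximate them uniformly by continuous functions. Hence, locally uniformly,
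$$\bC_u^{-1}=\cW_0+o_P(1),\qquad \bz_v-\bz_u=[\cD_0+o_P(1)](\bv-\bu),$$
the latter by integrating $\cD_n$ along a segment. As $\bz_0=O_P(1)$ by $(Q)$, it follows that $\bt_u=\cW_0(\bz_0+\cD_0\bu)+o_P(1)=O_P(1)$. The first term on the right of \eqref{identity} is therefore $[\bxi_n+\cJ_0(\bu+\bv)+o_P(1)]^T(\bv-\bu)$, and the second is $O_P(1)\|\bC_v-\bC_u\|$. This last norm is $o_P(1)$, since both matrices equal $\cW_0^{-1}+o_P(1)$. Under $(S_4)$ it is $o_P(1)\|\bv-\bu\|$, since $\partial\bC_u/\partial u_k=n^{-1/2}\bG_n^{(k)}$. \hfill $\Box$

\begin{remark}
\label{on-S4}
{\rm In each of the following cases $\bG_n^{(k)}=O_P(1)$ uniformly near $\bbeta_0$, which is more than $(S_4)$ requires.

(a) The uniform continuity of $\bG_n^{(k)}$, assumed in \cite{dqr}, holds uniformly in $n$. Each entry then has oscillation $O_P(1)$ on a ball $\|\bbeta-\bbeta_0\|\le h<\delta$. At some point of this ball it equals the corresponding entry of $[\bC_n(\bbeta_0+h\be_k)-\bC_n(\bbeta_0)]/h$, which is $O_P(1)$ by $(S_1)$.

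(b) The covariates are uniformly bounded. Then $\bq_i$ and its first derivatives are bounded on $\cU_\delta$ by $c(1+\|\by_i\|)$ for a constant $c$. Thus $\|\bG_n^{(k)}\|\le 2c^2N^{-1}\sum_{i\in s}w_i(1+\|\by_i\|)^2$, and the right side has bounded expectation.}
\end{remark}

\section{The penalized survey-weighted quadratic inference function}
\label{penalized}

Let the penalty $p_\lambda:[0,\infty)\to[0,\infty)$ be continuous, with $p_\lambda(0)=0$, and continuously differentiable on $(0,\infty)$. Concavity is not assumed. For a sequence of tuning parameters $\lambda_n$, write $p_n=p_{\lambda_n}$ and
$$Q_n^P(\bbeta)=Q_n(\bbeta)+n\sum_{k=1}^d p_n(|\beta_k|).$$

\begin{definition}
A $\sqrt n$-consistent local minimizer is a sequence of random vectors $\tilde\bbeta_n=\bbeta_0+O_P(n^{-1/2})$ such that $P(Q_n^P\mbox{ has a local minimum at }\tilde\bbeta_n)\to1$.
\end{definition}

As in \cite{dqr}, let $\bb_n$ be the vector with entries $p_n'(|\beta_{0k}|)\,{\rm sign}(\beta_{0k})$ and $\bB_n$ the diagonal matrix with entries $p_n''(|\beta_{0k}|)$, $k\le d_1$, where these second derivatives are assumed to exist. The conditions on the penalty are the following.

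\medskip

$(P_1)$ $\sqrt n\,\|\bb_n\|=O(1)$.

$(P_2)$ $\|\bB_n\|\to0$.

$(P_3^*)$ $\kappa_n(r):=\sqrt n\,\inf\{p_n'(\theta):0<\theta\le rn^{-1/2}\}\to\infty$ for each $r>0$.

$(P_4)$ For $k\le d_1$, locally uniformly in $h$,
$$\sqrt n\,[p_n'(|\beta_{0k}|+n^{-1/2}h)-p_n'(|\beta_{0k}|)]=p_n''(|\beta_{0k}|)h+o(1).$$

The first two are the conditions of \cite{dqr}, where $p_n'\ge0$ is understood. In place of $(P_3^*)$, that paper assumes $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and
$$(P_3)\qquad \liminf_{n\to\infty}\liminf_{\theta\to0^+}p_n'(\theta)/\lambda_n>0.$$
Its proof applies this lower bound on the whole interval $(0,rn^{-1/2}]$, and in that form the bound implies $(P_3^*)$, a condition used in \cite{johnson-lin-zeng08}. Condition $(P_4)$ is the step in \cite{dqr} at which $p_n''$ at an intermediate point is replaced by $p_n''(|\beta_{0k}|)+o(1)$. Condition (D) of \cite{fan-peng04} serves the same purpose.

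\begin{remark}
{\rm For the usual penalties, $(P_3^*)$ and $(P_4)$ follow from the printed assumptions $(P_3)$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Suppose that $p_\lambda(\theta)=\lambda^2\rho(\theta/\lambda)$ with $\rho$ eventually constant, as for the SCAD. Then $(P_3^*)$ holds because $rn^{-1/2}/\lambda_n\to0$. Also $(P_1)$, $(P_2)$ and $(P_4)$ hold because, for large $n$, $p_n$ is constant on a fixed neighbourhood of each $|\beta_{0k}|$, $k\le d_1$. Suppose instead that $p_\lambda=\lambda\rho$ with $\rho\in C^2(0,\infty)$, as for the LASSO and bridge penalties. Then $(P_3^*)$ is immediate and both sides of $(P_4)$ tend to zero.}
\end{remark}

\subsection{Asymptotic properties}

In terms of the local parameter, the penalized criterion is
$$F_n(\bu):=Q_n^P(\bbeta_0+n^{-1/2}\bu)=H_n(\bu)+\Pi_n(\bu_1)+n\sum_{k>d_1}p_n(n^{-1/2}|u_k|),$$
where $\Pi_n(\bu_1)=n\sum_{k\le d_1}p_n(|\beta_{0k}+n^{-1/2}u_k|)$. Condition $(P_4)$ says that, locally uniformly,
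\begin{equation}
\nabla\Pi_n(\bu_1)=\sqrt n\,\bb_n+\bB_n\bu_1+o(1). \label{penalty}
\end{equation}

Theorems \ref{existence}--\ref{normality} correspond to Theorems 4--6 of \cite{dqr}. For the first, we substitute in \eqref{main} the centre of a ball and a point of its boundary. A random radius gives a single estimator, which does not depend on a prescribed probability level.

\begin{theorem}{\rm (Existence and weak consistency)}
\label{existence}

Under $(Q)$, $(S_1)$--$(S_3)$, $(P_1)$, $(P_2)$ and $(P_4)$, a $\sqrt n$-consistent local minimizer exists.
\end{theorem}

{\bf Proof.} Let $\gamma>0$ be the least eigenvalue of $\cJ_0$, and let
$$R_n=(1+\|\bxi_n\|+\sqrt n\,\|\bb_n\|)/\gamma=O_P(1).$$
Apply \eqref{main} with $\bu=\bzero$, integrate \eqref{penalty}, and use $(P_2)$ and $p_n\ge0=p_n(0)$. Uniformly on the sphere $\|\bv\|=R_n$, we get
$$F_n(\bv)-F_n(\bzero)\ge\bv^T\cJ_0\bv+\bxi_n^T\bv+\sqrt n\,\bb_n^T\bv_1-o_P(1)\ge R_n-o_P(1).$$
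Since $R_n\ge1/\gamma$, with probability tending to one a minimizer $\tilde\bu$ of the continuous function $F_n$ on $\|\bv\|\le R_n$ is an interior point. Take $\tilde\bbeta_n=\bbeta_0+n^{-1/2}\tilde\bu$.\footnote{Put $\tilde\bu=\bzero$ on the event $R_n\ge\delta\sqrt n$, whose probability tends to zero. Otherwise $\tilde\bu$ can be chosen measurably. Indeed, a function which is continuous on a compact Euclidean set and measurable in the data has a measurable minimizer \cite[Lemma 2]{jennrich69}, and this applies to $\bv\mapsto F_n(R_n\bv)$ on the unit ball.} \hfill $\Box$

\vspace{2mm}

For the second part, we substitute a point and the same point with its null coordinates shrunk. (The display in Theorem 5 of \cite{dqr} has $Q_n$, a misprint for the function $Q_n^P$ treated in its proof.)

\begin{theorem}{\rm (Sparsity)}
\label{sparsity}

Suppose that $(Q)$, $(S_1)$, $(S_2)$, $(S_4)$ and $(P_3^*)$ hold.

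{\rm (a)} If $\bbeta_{1n}=\bbeta_{10}+O_P(n^{-1/2})$ and $C>0$, then, with probability tending to one, $\bzero$ is the unique minimizer of $\bbeta_2\mapsto Q_n^P(\bbeta_{1n},\bbeta_2)$ on $\sqrt n\,\|\bbeta_2\|\le C$.

{\rm (b)} Every $\sqrt n$-consistent local minimizer satisfies $P(\tilde\bbeta_{2n}=\bzero)\to1$.
\end{theorem}

{\bf Proof.} Fix $r>0$ and let $n$ be so large that $\kappa_n(r)\ge0$. Apply \eqref{main} with $\bu=(\bv_1,\tau\bv_2)$, and apply the mean value theorem to $p_n$. Since $\sum_{k>d_1}|v_k|\ge\|\bv_2\|$, we have, uniformly in $\|\bv\|\le r$ and $0\le\tau<1$,
$$F_n(\bv)-F_n(\bv_1,\tau\bv_2)\ge[\kappa_n(r)-O_P(1)]\,(1-\tau)\|\bv_2\|.$$
With probability tending to one the bracket is positive, so that shrinking any non-zero $\bv_2$ strictly decreases $F_n$. As $r$ is arbitrary, $\tau=0$ gives (a) and $\tau\uparrow1$ gives (b). \hfill $\Box$

\vspace{2mm}

For the third part, we substitute the estimator and a point tending to it. Let $\cI_{10}$ and $\cV_{10}$ be the upper left $d_1\times d_1$ blocks of $\cJ_0$ and of $\cD_0^T\cW_0\bSigma_0\cW_0\cD_0$, respectively.

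\begin{theorem}{\rm (Limiting distribution)}
\label{normality}

Under the conditions of Theorem \ref{sparsity} and $(P_4)$, every $\sqrt n$-consistent local minimizer satisfies
$$\sqrt n\,\{(2\cI_{10}+\bB_n)(\tilde\bbeta_{1n}-\bbeta_{10})+\bb_n\}=-\bxi_{1n}+o_P(1)\inlaw\cN(\bzero,4\cV_{10}).$$
\end{theorem}

{\bf Proof.} Let $\tilde\bu=\sqrt n(\tilde\bbeta_n-\bbeta_0)=O_P(1)$. With probability tending to one, $\tilde\bu_2=\bzero$ by Theorem \ref{sparsity}, no entry of $\tilde\bbeta_{1n}$ vanishes, and hence $\partial F_n(\tilde\bu)/\partial u_k=0$ for $k\le d_1$. Take $\bu=\tilde\bu$ and $\bv=\tilde\bu+h\be_k$ in \eqref{main}. The error is $o_P(1)|h|$ uniformly in $|h|\le1$, so we may divide by $h$ and let $h\to0$ for fixed $n$. This gives
\begin{equation}
\bxi_{1n}+2\cI_{10}\tilde\bu_1+\nabla\Pi_n(\tilde\bu_1)=o_P(1). \label{stationary}
\end{equation}
Now insert \eqref{penalty}, and note that $\bxi_{1n}\inlaw\cN(\bzero,4\cV_{10})$ by $(Q)$. \hfill $\Box$

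\vspace{2mm}

The statistic in Theorem \ref{normality} is that of \cite[Theorem 6]{dqr} with the product multiplied out. The covariance printed there is $4\cD_{10}^T\cW_{10}\bSigma_0^{(1)}\cW_{10}\cD_{10}$, in which the rows and columns belonging to null coefficients are deleted from each factor {\em before} multiplying. They must be deleted afterwards, as Example \ref{ex-cov} confirms.

\begin{remark}
{\rm Suppose also that $(S_3)$ holds, $\sqrt n\,\bb_n\to\bzero$ and $\bB_n\to\bzero$, as for the SCAD. Then
$$\sqrt n(\tilde\bbeta_{1n}-\bbeta_{10})=-\tfrac12\cI_{10}^{-1}\bxi_{1n}+o_P(1)\inlaw\cN(\bzero,\cI_{10}^{-1}\cV_{10}\cI_{10}^{-1}).$$
An oracle estimator, that is, a $\sqrt n$-consistent local minimizer of $Q_n(\cdot,\bzero)$, satisfies \eqref{stationary} without the penalty term. It therefore differs from $\tilde\bbeta_{1n}$ by $o_P(n^{-1/2})$.}
\end{remark}

\section{Counterexamples}
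\label{examples}

We show that none of the four amendments can be omitted. Take $m=L=1$, $\mathbf{M}_1=1$, $\phi=1$, $\bbeta_0=(1,0)^T$ and $\lambda_n=n^{-1/4}$, and let $\Omega$ be the ball of radius $1/4$ about $\bbeta_0$. Then $\bq_i(\bbeta)=\bx_i[y_i-\mu(\bx_i^T\bbeta)]$. The population has two strata of equal size, with $\bx_i=(1,0)^T$ and $\bx_i=(1,1)^T$, and simple random samples of equal size are drawn from them.

In the first three examples $n$ is even, $N=2n$, $\mu(\theta)=\theta$, and the errors $y_i-\bx_i^T\bbeta_0$ are independent symmetric signs. Put
$$\bS=\begin{pmatrix}1&1/2\\ 1/2&1/2\end{pmatrix},\qquad\mbox{so that}\qquad \bS^{-1}=\begin{pmatrix}2&-2\\ -2&4\end{pmatrix}.$$
Here $\cD_n=-\bS$, and $\bC_n(\bbeta)\ge\bS/4$ is a quadratic polynomial in $\bbeta$ whose coefficients converge in probability. Hence $(Q)$ and $(S_1)$--$(S_4)$ hold, with $\cW_0=\bS^{-1}$, $\cJ_0=\bSigma_0=\bS$ and $\bxi_n\inlaw\cN(\bzero,4\bS)$.

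\begin{example}
\label{ex-cov}
{\rm (The covariance.) For the SCAD penalty all our conditions hold, and the limiting variance in Theorem \ref{normality} is $4\cV_{10}=4$. The printed formula has $\cD_{10}=-1$, $\cW_{10}=2$ and $\bSigma_0^{(1)}=1$, and gives $16$.}
\end{example}

\begin{example}
{\rm (Condition $(P_3^*)$.) Let $p_\lambda(\theta)=\lambda^6[1-\exp(-\theta/\lambda^5)]$. Then $p_\lambda'(0+)=\lambda$, so $(P_3)$ holds. However, $0\le np_n\le n^{-1/2}$, and \eqref{main} gives $F_n(0,1)-F_n(0,0)=\xi_{2n}+1/2+o_P(1)$. The probability that this is negative has a positive limit, so the conclusion of Theorem \ref{sparsity}(a) fails.}
\end{example}

\begin{example}
{\rm (Condition $(P_4)$.) Let $p_\lambda'(\theta)=\lambda[1-\exp\{-(\theta-1)^2/\lambda^8\}]$. Then $\bb_n$ and $\bB_n$ vanish, and $(P_1)$, $(P_2)$, $(P_3)$ and $(P_3^*)$ hold. Relation \eqref{stationary} was derived without $(P_4)$, so a $\sqrt n$-consistent local minimizer would satisfy
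$$\xi_{1n}+2\tilde u_1+n^{1/4}[1-\exp(-n\tilde u_1^2)]=o_P(1).$$
The third term is then $O_P(1)$, which forces $\tilde u_1=o_P(1)$. As that term is non-negative, $\xi_{1n}\le o_P(1)$, contrary to the normal limit of $\xi_{1n}$. Thus no such minimizer exists.}
\end{example}

\begin{example}
{\rm (Condition $(S_4)$.) Take binary responses, the logistic link and the SCAD penalty, with $n$ odd and $N=n^5$. The two strata contain $N-1$ units, of which $n-1$ are sampled. The remaining unit has $\bx=(0,n^2)^T$ and is selected with certainty. It contributes $O(n^{-1})$ to $\bC_n$ and $\cD_n$, uniformly in $\bbeta$, and $o(1)$ to $\sqrt n\,\bq_n(\bbeta_0)$. Hence $(Q)$ and $(S_1)$--$(S_3)$ hold. On the other hand, it contributes $\pm n/4$ to the $(2,2)$ entry of $\bG_n^{(2)}(\bbeta_0)$, while the other units contribute $O(1)$ to this matrix. By \eqref{identity},
$$|\partial H_n(\bzero)/\partial u_2|=\sqrt n\,T_n^2/4+O_P(1),$$
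where $T_n$, the second entry of $\bt_0$, has a non-degenerate normal limit. The penalty has slope only $\sqrt n\lambda_n=n^{1/4}$ in $|u_2|$. With probability tending to one, zero is therefore not even a local minimizer of $F_n(0,\cdot)$, and the conclusion of Theorem \ref{sparsity}(a) fails.}
\end{example}

\end{document}
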